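\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,mathtools}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}

\title[The price of an ICU constraint in a finite population]{The price of an ICU constraint for vaccination\\ in a finite SIR population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the deterministic SIR model, the least vaccination effort that keeps the prevalence below an ICU (intensive care unit) threshold is achieved by one initial campaign, after which the epidemic peaks exactly at the threshold. We ask what it costs to respect the threshold reliably in the Markov SIR model with $N$ individuals. The state is observed, the vaccination rate is bounded, the cost is the expected vaccination effort, and the initial state is strictly viable but not safe. Suppose that the threshold may be exceeded with probability at most $e^{-L}$, where $e^{-L}=o(N^{-1/2})$ and $L=o(N)$. We prove that the optimal cost exceeds the deterministic one by $(1+o(1))\big(\Lambda N^{-1/2}+K(L/N)^{2/3}\big)$. The constant $K$ is explicit, while $\Lambda$ is given by a Gaussian dynamic program and lies between two explicit bounds. To this order, additional reliability is therefore free as long as $L=o(N^{1/4})$. An explicit feedback attains $K$ and the upper bound for $\Lambda$. The best single initial campaign, even if stopped adaptively, pays an explicit multiple of $(L/N)^{1/2}$, which is always of larger order.
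\end{abstract}

\maketitle

\section{Introduction}

A vaccination plan designed to protect hospitals is useful only if it does so with high probability. Plans computed from deterministic models leave no room for chance, since optimization uses up all the available capacity.

Optimal vaccination for the SIR model is a classical subject (\cite{Behncke}), and ICU constraints have been studied for non-pharmaceutical controls in \cite{MSW,AFG}. Della Rossa, Freddi and Goreac \cite{DFG} combined the two. They considered the system
\begin{equation}\label{eq:ode}
s'=-\beta si-vs,\qquad i'=\beta si-\gamma i,\qquad v(t)\in[0,v_M],
\end{equation}
under the constraint $i\le i_M$, and computed the viable set $B$ and the safe set $A$, from which no vaccination is needed. When the cost is the effort $\int_0^\infty v\,dt$, they proved that the unique optimal control equals $v_M$ until $A$ is reached and vanishes afterwards. We call its cost $J_\star$. The optimal trajectory then runs along $\partial A$ up to the point $(\gamma/\beta,i_M)$. At that point the constraint is saturated, $\partial A$ and $\partial B$ are tangent, and vaccination has no first-order effect on the peak. Thus the control loses its power at the very moment when a fluctuation becomes dangerous.

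This suggests the following question. \emph{In a population of $N$ individuals, how much more than $J_\star$ must be spent to keep the probability of an overflow below $e^{-L}$, and is one campaign still the right way to spend it?}

We answer it for the fully observed Markov version of \eqref{eq:ode}, started outside $A$ and strictly inside $B$, when $e^{-L}=o(N^{-1/2})$ and $L=o(N)$. The least expected effort is
\begin{equation}\label{eq:intro}
J_N=J_\star+(1+o(1))\bigg[\frac{\Lambda}{\sqrt N}+\frac{3}{2(s_\star-\gamma/\beta)}\Big(\frac{\gamma i_M}{v_M}\Big)^{1/3}\Big(\frac LN\Big)^{2/3}\bigg],
\end{equation}
where $s_\star$ is the density of susceptibles at the deterministic switch and $\Lambda\in(0,\infty)$ does not depend on $L$. So an overflow probability of $\exp(-N^{1/5})$ has asymptotically the same price as one of $1/N$, and the price starts to rise at $L\asymp N^{1/4}$. For the best single initial campaign the excess cost is of order $\sqrt{L/N}$, which is much larger throughout the range. Hence the one-switch structure is lost in a large finite population: one must be ready to resume vaccination.

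To our knowledge this problem has not been considered before. Abakuks \cite{Abakuks} studied optimal immunization of the Markov epidemic without a constraint on the peak. General convergence results for controlled mean-field models (\cite{GGL}) do not treat such a constraint. The Gaussian fluctuations of the uncontrolled peak, and its local description by a Brownian motion with parabolic drift, go back to Daniels \cite{Daniels}. Moderate deviations are known for uncontrolled epidemic chains (\cite{Pardoux,Xue}) and have been used in the control of queues (\cite{AB}). The first term in \eqref{eq:intro} comes from a trade-off between acting early with little information and acting late with little effect. This is the mechanism of the spaceship problem of Bather and Chernoff \cite{BC} (see also \cite{FS}), and we borrow from that theory the self-similar function \eqref{eq:V} with its square-root free boundary.

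Section~\ref{sec:qual} describes the random trajectories. In Section~\ref{sec:viab} we replace the viability analysis of \cite{DFG} by matching exponential bounds on the overflow probability, and compute the cost of a safety margin. Formula \eqref{eq:intro} is proved in Section~\ref{sec:opt} (Theorem~\ref{thm:main}), together with explicit bounds for $\Lambda$. There we also analyze a simple feedback which, apart from a fixed reserve, keeps the forecast peak \emph{one} standard deviation below the capacity. Single campaigns are treated in Section~\ref{sec:one}.

\textbf{Notation}. We write $y^\pm=\max\{\pm y,0\}$, and $\wedge,\vee$ for minimum and maximum. Limits are taken as $N\to\infty$, and $N$ is always large. Positive constants $c,C$ do not depend on $N$ or on the strategy. For $W:\R\to\R$ we set $\sH_\Delta W(z)=\E\, W(z+\sqrt\Delta\,\xi)$, with $\xi$ standard normal.

\section{Qualitative analysis of the random trajectories}\label{sec:qual}

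Fix $\beta,\gamma,v_M>0$ and $i_M\in(0,1)$. Let $f(s,i,v)$ be the vector field in \eqref{eq:ode}, and set $\rho=\gamma/\beta$, $\nu=\gamma i_M/v_M$,
\[
g(s)=\int_\rho^{s\vee\rho}\Big(1-\frac\rho y\Big)dy,\qquad
\theta(s)=\int_\rho^{s\vee\rho}\Big(\frac\rho y+\frac{\rho^2}{y^2}\Big)dy,\qquad
m(s,i)=i_M-i-g(s).
\]
The peak of the uncontrolled deterministic epidemic is $i+g(s)$. We call $m$ the \emph{margin}, so that $A=\{m\ge0\}$. The quantity $\theta(s)/N$ will play the role of the variance of the peak. The following assumption is in force throughout.

\begin{assumption}\label{as:init}
We have $s_0>0$, $0<i_0<i_M$, $s_0+i_0\le1$ and
\[
0<-m(s_0,i_0)<\frac{v_M}{\beta}\log\frac{i_M}{i_0}.
\]
\end{assumption}

By \cite[Theorem 3.5]{DFG}, this says that $(s_0,i_0)$ lies strictly between the upper boundaries of $A$ and $B$. Let $\bar x=(\bar s,\bar\imath)$ solve \eqref{eq:ode} from this point with $v\equiv v_M$. While $\bar s>\rho$, both $\bar\imath$ and $m(\bar x)$ increase, and $m(\bar x)-\frac{v_M}\beta\log\bar\imath$ is constant. Hence $m(\bar x)$ vanishes at a time $t_\star$, at a point $(s_\star,i_\star)$ with $s_\star>\rho$ and $i_0<i_\star<i_M$. The deterministic optimal cost is $J_\star=v_Mt_\star$ (\cite[Corollary 5.2]{DFG}). We put
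\[
p(y)=\frac1{y-\rho},\qquad p_\star=p(s_\star),\qquad\theta_\star=\theta(s_\star).
\]

The random epidemic $x(t)=(s(t),i(t))$ starts at $(\lfloor Ns_0\rfloor,\lfloor Ni_0\rfloor)/N$. It makes the jumps
\[
\tfrac1N(-1,1),\quad\tfrac1N(0,-1),\quad\tfrac1N(-1,0)\qquad\text{at rates}\qquad N\beta si,\quad N\gamma i,\quad Nv(t)s.
\]
A \emph{strategy} $v$ is a $[0,v_M]$-valued predictable functional of the path and, possibly, of an independent random variable known at time $0$. We denote the filtration by $(\cF_t)$ and write $m(t)=m(x(t))$.

There are at most $2N$ jumps. Let $\mathbf M(t)=x(t)-x(0)-\int_0^tf(x,v)$, which is a martingale. If $\phi$ has a Lipschitz gradient on $[0,1]^2$, Taylor's formula at each jump gives
\begin{equation}\label{eq:chain}
\phi(x(t))=\phi(x(0))+\int_0^t\nabla\phi\cdot f(x,v)\,dr+M^\phi(t)+O(1/N),
\end{equation}
where $M^\phi=\int\nabla\phi(x(r^-))\cdot d\mathbf M(r)$. The error is uniform in $t$ and in the path. In particular,
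\begin{gather}
m(t)=m(0)+\int_0^t\big[v(s-\rho)^++\beta i(\rho-s)^+\big]dr+M^m(t)+O(1/N),\label{eq:m}\\
N\,d\langle M^m\rangle=\big[\beta si\,\theta'(s)+v(s-\rho)^2/s\big]dt\qquad\text{while }s>\rho.\label{eq:bracket}
\end{gather}
Let $\zeta$ be the first time at which $i=0$. For $y\in[\rho,s_\star]$ let
\[
\tau(y)=\inf\{t\ge0\ \vert\ s(t)\le y\ \text{ or }\ i(t)\le i_0/2\}.
\]
Up to time $\tau(\rho)$, formula \eqref{eq:chain} also applies to $\theta$, as one sees by extending $\theta|_{[\rho,1]}$ smoothly. Finally, let $G$ be the event on which $\zeta\le N^2$ and
\begin{gather}
\sup_{t\ge0}\big(|\mathbf M(t)|+|M^m(t)|\big)\le N^{-0.49},\label{eq:G1}\\
|M^m(t)-M^m(t')|\le N^{-0.51}\quad\text{whenever }t,t'\le N^2,\ |t-t'|\le N^{-0.04}.\label{eq:G2}
\end{gather}

\begin{lemma}\label{lem:basic}
The following hold for every $q\ge2$, uniformly over strategies.
\begin{enumerate}[leftmargin=*]
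\item $\|\sup_t|M^\phi(t)|\|_{L^q}=O(N^{-1/2})$, $\|\zeta\|_{L^q}=O(N)$ and $\bP(G^c)=O(N^{-q})$.
\item $\E\tau(\rho)\le C$. On $G$, $s(\tau(y))\in(y-1/N,y]$ for all $y\in[\rho,s_\star]$.
\item Fix $T,\eta>0$. As long as $t\le T$ and $v$ has been equal to $v_M$, we have $|x(t)-\bar x(t)|\le CN^{-0.49}$ on $G$, and $|x(t)-\bar x(t)|\le\eta$ outside an event of probability $Ce^{-cN}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The quadratic variation of $M^\phi$ is at most $C/N$, so the first bound is the Burkholder--Davis--Gundy inequality. Before $\zeta$ the total jump rate is at least $\gamma$, which gives the second. A martingale $M$ that starts at $0$ and has jumps bounded by $a$ satisfies
\[
\bP\big(\exists t:\ |M(t)|\ge y,\ \langle M\rangle(t)\le b\big)\le2\exp\big(-y^2/(2ay+2b)\big)
\]
(\cite[Lemma 2.1]{vdG}). Since $d\langle M^\phi\rangle\le C\,dt/N$, we get
\begin{equation}\label{eq:freedman}
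\bP\Big(\sup_{t\le h}|M^\phi(t_0+t)-M^\phi(t_0)|\ge y\Big)\le2\exp\Big(-\frac{cNy^2}{h+y}\Big).
\end{equation}
A union bound over windows of length $2N^{-0.04}$ handles \eqref{eq:G2}, and Markov's inequality completes \emph{(1)}.

For \emph{(2)}, note that $\E\int_0^\infty\beta si\,dt\le1$, that $\beta si\ge\gamma i_0/2$ before $\tau(\rho)$, and that the drift of $i$ is nonnegative before $\tau(\rho)$. Assertion \emph{(3)} follows from Gr\"onwall's lemma, \eqref{eq:G1} and \eqref{eq:freedman}.
\end{proof}

By \emph{(1)}, a random variable whose second moment is polynomial in $N$ has expectation $O(1/N)$ on $G^c$. We use this without further mention. It applies to the cost of all the strategies we construct, because they vanish after $\zeta$.

\begin{lemma}\label{lem:clt}
For each $N$, take a strategy, stopping times $\tau'\le\tau''\le\tau(\rho)$ and an integrable $\cF_{\tau'}$-measurable variable $Y$. Suppose that $s(\tau')\to y'$ and $s(\tau'')\to y''$ in probability, and that $\E\int_{\tau'}^{\tau''}v\,dt\to0$. Set $\Delta=\theta(y')-\theta(y'')$. Then, for every Lipschitz function $W$,
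\[
\E\, W\big(Y+\sqrt N(M^m(\tau'')-M^m(\tau'))\big)-\E\,\sH_\Delta W(Y)\to0.
\]
\end{lemma}

\begin{proof}
On $[\tau',\tau'']$ let $X=\sqrt N(M^m-M^m(\tau'))$ and $\Theta=\langle X\rangle$. Comparing \eqref{eq:bracket} with \eqref{eq:chain} for $\phi=\theta$ gives $\E|\Theta(\tau'')-\Delta|\to0$. By uniform approximation we may assume that $W',W'',W'''$ are bounded. Let $\sigma$ be the minimum of $\tau''$ and the first time at which the continuous process $\Theta$ equals $\Delta$. The jumps of $X$ are $O(N^{-1/2})$, so It\^o's formula and the heat equation yield
\[
\E\,\sH_{\Delta-\Theta(\sigma)}W(Y+X(\sigma))=\E\,\sH_\Delta W(Y)+O(N^{-1/2}).
\]
The left-hand side differs from $\E\, W(Y+X(\tau''))$ by at most
\[
C\,\E\sqrt{\Delta-\Theta(\sigma)}+C\,\E|X(\tau'')-X(\sigma)|\le C\big(\E|\Theta(\tau'')-\Delta|\big)^{1/2}.\qedhere
\]
\end{proof}

\section{Viability analysis and the chance-constrained problem}\label{sec:viab}

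Let $\cO=\{\sup_ti(t)>i_M\}$ be the \emph{overflow} event. Given $\eps_N=e^{-L_N}$, we call a strategy \emph{admissible} if $\bP(\cO)\le\eps_N$, and we set
\[
J_N=\inf\Big\{\E\int_0^\infty v\,dt\ \Big\vert\ v\text{ admissible}\Big\},\qquad
\delta_N=\frac32\,\nu^{1/3}\Big(\frac{L_N}N\Big)^{2/3}.
\]
From now on we also assume the following.

\begin{assumption}\label{as:eps}
$\eps_N=o(N^{-1/2})$ and $L_N=o(N)$.
\end{assumption}

\begin{remark}
Restrictions of both kinds are needed. Giving up at time $0$ with probability $\eps_N/2$ saves about $\eps_NJ_\star/2$, and the first condition makes this saving negligible. On the other hand, under any strategy, an uninterrupted initial run of infections causes an overflow with probability at least $e^{-CN}$. So nothing is admissible when $L_N>CN$.
\end{remark}

\subsection{Viability analysis}
Set $k=\beta i_M/(\beta i_M+v_M)<1$ and $r_\alpha(s,i)=i_M-i-kg(se^\alpha)$.

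\begin{lemma}\label{lem:upper}
Let $\alpha\in(0,1]$ and start the chain at $(s,i)$. The probability of an overflow before the control leaves the constant value $w$ is at most
\begin{enumerate}[leftmargin=*]
\item $3\exp(-N\alpha\, r_\alpha(s,i))$, if $w=v_M$;
\item $3\exp\big(-N[\alpha\, m(s,i)-\frac12\alpha^2\theta(s)-C\alpha^3]\big)$, if $w=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\[
q(y)=1\vee\frac{(\beta i_Me^\alpha+w)y}{(\beta i_M+w)y+\gamma i_M(1-e^{-\alpha})},\qquad
\Psi(s,i)=e^{N\alpha(i-i_M)}\prod_{l=1}^{Ns}q(l/N).
\]
The generator with control $w$, applied to $\Psi$ and divided by $N\Psi$, equals
\[
\beta si\Big(\frac{e^\alpha}{q(s)}-1\Big)+\gamma i(e^{-\alpha}-1)+ws\Big(\frac1{q(s)}-1\Big).
\]
This is affine in $i$, and nonpositive at $i=0$ and at $i=i_M$. So $\Psi(x)$ is a supermartingale until the overflow, at which $\Psi\ge1$, and the probability in question is at most $\Psi(s,i)$. Since $q$ is nondecreasing and $1\le q\le e^\alpha$,
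\[
\log\Psi\le N\alpha(i-i_M)+N\int_0^s\log q(y)\,dy+1.
\]
If $w=v_M$, then $\log q(y)\le q(y)-1\le k(e^\alpha-1)g'(ye^\alpha)$, and the integral is at most $k\alpha g(se^\alpha)$. If $w=0$, then $\log q(y)=[\alpha-\log(1+\frac\rho y(1-e^{-\alpha}))]^+$. This vanishes for $y\le\rho e^{-\alpha}$, is $O(\alpha^2)$ on $[\rho e^{-\alpha},\rho]$, and equals $\alpha g'(y)+\frac12\alpha^2\theta'(y)+O(\alpha^3)$ for $y>\rho$.
\end{proof}

When $ke^\alpha<1$, the function $kg(se^\alpha)-g(s)$ is maximal at $s=\rho(1-k)/(1-ke^\alpha)$, where it equals
\[
\omega(\alpha)=\rho\Big[(1-k)\log\frac{1-k}{1-ke^\alpha}-k\alpha\Big]=\frac\nu2\alpha^2+O(\alpha^3).
\]
Thus $r_\alpha\ge m-\omega(\alpha)$. Define
\begin{equation}\label{eq:hatdelta}
\alpha_N=\Big(\frac{L_N+2\log N}{\nu N}\Big)^{1/3},\quad
\hat\delta_N=\nu\alpha_N^2+\omega(\alpha_N),\quad
D_N=\{r_{\alpha_N}\ge\nu\alpha_N^2\}.
\end{equation}
Then $\hat\delta_N=(1+o(1))\delta_N+o(N^{-1/2})$ and $\{m\ge\hat\delta_N\}\subset D_N\subset\{i<i_M\}$.

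\begin{prop}\label{prop:safe}
For large $N$, a strategy is admissible provided that $v(t)=v_M$ whenever $x(t^-)\notin D_N$ and $i(t^-)>0$.
\end{prop}

\begin{proof}
Since $r_0(s_\star,i_\star)=(1-k)g(s_\star)>0$, the set $D_N$ contains a fixed neighborhood of $(s_\star,i_\star)$. Moreover $i_0\le\bar\imath\le i_\star<i_M$ on $[0,t_\star]$. By Lemma~\ref{lem:basic}\emph{(3)}, an overflow before the first visit to $D_N$ has probability at most $Ce^{-cN}=o(\eps_N)$.

Just after an exit from $D_N$ we have $r_{\alpha_N}\ge\nu\alpha_N^2-C/N$. By Lemma~\ref{lem:upper}\emph{(1)}, an overflow before the next return has conditional probability at most $C\eps_N/N^2$. There are at most $2N$ exits.
\end{proof}

The next lemma shows that the exponents obtained above cannot be improved.

\begin{lemma}\label{lem:lower}
Fix $\eta\in(0,1)$, and let $\alpha=\alpha(N)>0$ tend to $0$.
\begin{enumerate}[leftmargin=*]
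\item Suppose $N\alpha^3\to\infty$. Uniformly over all strategies and all starting points with $|s-\rho-\nu\alpha|\le1/N$ and $m\le\frac32(1-\eta)\nu\alpha^2$,
\[
\bP(\cO)\ge\exp\big(-(1+o(1))N\nu\alpha^3\big).
\]
\item Suppose $N\alpha^2\to\infty$ and $v\equiv0$, and fix $y\in(\rho,s_\star)$. Uniformly over all starting points with $|s-y|\le1/N$ and $m\le(1-\eta)\theta(y)\alpha$,
\[
\bP(\cO)\ge\exp\big(-(\tfrac12+o(1))N\theta(y)\alpha^2\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bQ$ be the law obtained, with the same strategy, by multiplying the infection and recovery rates by predictable factors $1+a_1$ and $1+a_2$ up to a stopping time, where $|a_1|,|a_2|\le\alpha$. By the likelihood formula for point processes (\cite[Chapter VI]{Bremaud}), its relative entropy with respect to $\bP$ is
\[
\mathrm{Ent}=N\,\E_\bQ\int\big[\beta si\,\chi(a_1)+\gamma i\,\chi(a_2)\big]dt,
\]
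where $\chi(a)=(1+a)\log(1+a)-a=\frac12a^2(1+O(a))$. The entropy inequality gives $\bQ(\cO)\log(1/\bP(\cO))\le\mathrm{Ent}+\log2$. So it suffices to compute $\mathrm{Ent}$ and to show that $\bQ(\cO)\to1$.

\emph{(1)} We may assume $i(0)\le i_M$. Then
\begin{equation}\label{eq:gap}
0\le i_M-i(0)=m(0)+g(s(0))\le\Big[\frac32(1-\eta)\nu+\frac{\nu^2}{2\rho}+o(1)\Big]\alpha^2.
\end{equation}
Take $a_1=\alpha$ and $a_2=-\alpha$ on $[0,h]$, where $h=\alpha/v_M$. Under $\bQ$, the supremum on $[0,h]$ of the martingale part of $x$ has $L^2$ norm $O(\sqrt{\alpha/N})=o(\alpha^2)$. Hence, with $\bQ$-probability tending to $1$, we have on $[0,h]$
\[
x(t)=(\rho,i_M)+O(\alpha),\qquad s(t)-\rho\ge\nu\alpha-\rho(\beta i_M+v_M)t-O(\alpha^2).
\]
The drift of $i$ under $\bQ$ is $\beta(s-\rho)i+\alpha(\beta s+\gamma)i$. Therefore
\begin{align*}
i(h)-i(0)&\ge\beta i_M\Big[\nu\alpha h-\rho(\beta i_M+v_M)\frac{h^2}2\Big]+2\gamma i_M\alpha h-o(\alpha^2)\\
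&=\Big[\frac32\nu+\frac{\nu^2}{2\rho}-o(1)\Big]\alpha^2.
\end{align*}
By \eqref{eq:gap}, $\bQ(\cO)\to1$. Also $\mathrm{Ent}=(1+o(1))N\gamma i_M\alpha^2h=(1+o(1))N\nu\alpha^3$.

\emph{(2)} Take $a_1=\alpha\rho/s$ and $a_2=-\alpha$ up to $\tau=\tau(\rho)$. Formula \eqref{eq:chain} holds under $\bQ$ with the modified drift, and its martingales are still $O(N^{-1/2})$ in $L^2$. We have $i(0)>i_\star$ and the drift of $i$ is nonnegative, so $s(\tau)\le\rho$ with $\bQ$-probability tending to $1$. Applying \eqref{eq:chain} to $\theta$ then shows that
\[
\Theta:=\int_0^\tau\beta si\,\theta'(s)\,dt\to\theta(y)\quad\text{in }L^1(\bQ).
\]
The drift of $m$ is $-\alpha\beta si\,\theta'(s)$, so $m(\tau)=m(0)-\alpha\theta(y)+o(\alpha)$ in probability. Thus, with probability tending to $1$, we have $m(\tau)<0$ and $s(\tau)\le\rho$, which means $i(\tau)>i_M$. Finally, $\mathrm{Ent}=(\frac12+o(1))N\alpha^2\E_\bQ\Theta$.
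\end{proof}

\subsection{The cost of a margin}
For $d\in\R$ let $\sigma_d=\inf\{t\ \vert\ m(t)\ge d\}\wedge\tau(\rho)$.

\begin{lemma}\label{lem:cost}
\leavevmode
\begin{enumerate}[leftmargin=*]
\item For every strategy and every stopping time $\tau\le\tau(\rho)$,
\[
\E\int_0^\tau v\,dt\ge J_\star+p_\star\E\, m(\tau)+p_\star\E\int_0^\tau v\,(s_\star-s)^+dt-\frac CN.
\]
\item Let $d=d(N)\to0$, and suppose that, on $G$, $v=v_M$ up to time $\sigma_d$. Then $x(\sigma_d)=(s_\star,i_\star)+o(1)$ and $d\le m(\sigma_d)\le d+C/N$ on $G$, and
\[
\E\int_0^{\sigma_d}v\,dt=J_\star+p_\star d+O(d^2+N^{-0.98}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $s\ge s_\star$, write the orbit of \eqref{eq:ode} through $(s,i)$ with $v\equiv v_M$ as a graph $y\mapsto(y,\iota(y))$. That is,
\[
\iota'=-\frac{\beta(y-\rho)\iota}{(v_M+\beta\iota)y},\qquad\iota(s)=i.
\]
Set
\[
R(s,i)=\int_{s_\star}^s\frac{v_M(y-s_\star)}{(v_M+\beta\iota(y))y}\,dy,
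\]
and $R=0$ for $s\le s_\star$. Then $0\le R\le C(s-s_\star)^2$, the gradient of $R$ is Lipschitz on $[0,1]^2$, and $\nabla R\cdot f(x,v_M)=-v_M(s-s_\star)^+$.

Orbits do not cross, so $\partial_iR\le0$. The last identity then gives
\[
(v_M+\beta i)s\,\partial_sR=v_M(s-s_\star)^++\beta(s-\rho)i\,\partial_iR\le v_M(s-s_\star)^+,
\]
whence $s\,\partial_sR\le(s-s_\star)^+$. It follows that
\[
\nabla R\cdot f(x,v)=-v_M(s-s_\star)^++(v_M-v)s\,\partial_sR\le-v(s-s_\star)^+.
\]
Therefore $U=p_\star(m+R)$ satisfies
\begin{equation}\label{eq:U}
\nabla U\cdot f(x,v)\le v-p_\star v(s_\star-s)^+\qquad\text{for }s\ge\rho,
\end{equation}
with equality if $v=v_M$. Integration along $\bar x$ over $[0,t_\star]$ shows that $U(s_0,i_0)=-J_\star$. Now \emph{(1)} follows from \eqref{eq:chain}, \eqref{eq:U} and $R\ge0$.

For \emph{(2)}, put $e=|d|+N^{-0.49}$. The functions $m(\bar x)$ and $\bar s$ are monotone, with nonzero derivatives at $t_\star$. By Lemma~\ref{lem:basic}\emph{(3)}, on $G$ we have $\sigma_d=t_\star+O(e)$, $x(\sigma_d)=(s_\star,i_\star)+O(e)$ and $0\le m(\sigma_d)-d\le C/N$. Moreover $R(x(\sigma_d))$ and $\int_0^{\sigma_d}(s_\star-s)^+dt$ are $O(e^2)$. So the equality case of \eqref{eq:U} gives
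\[
v_M\sigma_d=J_\star+p_\star d-M^U(\sigma_d)+O(e^2)\qquad\text{on }G,
\]
and we take expectations.
\end{proof}

\section{Asymptotic optimality}\label{sec:opt}

\subsection{The limit problem}
By \eqref{eq:m} and \eqref{eq:bracket}, a unit of margin bought when $s=y$ costs $p(y)$, and between purchases $\sqrt Nm$ resembles a Brownian motion with remaining variance $\theta(s)$. This leads to a recursion of a type familiar in inventory theory (see, e.g., \cite{WAK}).

A \emph{grid} $\mathbf y$ is a sequence $s_\star=y_0>y_1>\dots>y_n>\rho$ with $n\ge1$. Put $\Delta_j=\theta(y_j)-\theta(y_{j+1})$ and $W_n(z)=p(y_n)z^-$, and define
\begin{gather}
W_j(z)=\min_{b\ge z}\big\{p(y_j)(b-z)+\sH_{\Delta_j}W_{j+1}(b)\big\},\qquad1\le j<n,\label{eq:dp}\\
\Lambda(\mathbf y)=\min_{b\in\R}\big\{p_\star b+\sH_{\Delta_0}W_1(b)\big\}.\notag
\end{gather}
By backward induction, $W_j$ is nonnegative, convex, nonincreasing and $p(y_j)$-Lipschitz, with slope $-p(y_j)$ near $-\infty$. Indeed, since $0<p(y_j)<p(y_{j+1})$, the convex function $p(y_j)b+\sH_{\Delta_j}W_{j+1}(b)$ has a minimizer $b_j\in\R$ for $0\le j<n$, and the minimum in \eqref{eq:dp} is attained at $z\vee b_j$. We set $b_n=0$ and
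\begin{equation}\label{eq:Lambda}
\Lambda_y=\inf\{\Lambda(\mathbf y)\ \vert\ \mathbf y\text{ ends at }y\},\qquad\Lambda=\sup_{\rho<y<s_\star}\Lambda_y.
\end{equation}
The constant $\Lambda$ depends only on $\rho$ and $s_\star$.

Near $\rho$ we have $p\sim2/\theta$. For a price proportional to $1/\theta$ the problem is self-similar, as in \cite{BC}, and the relevant function is
\begin{equation}\label{eq:V}
V(\theta,z)=\frac1{\sqrt\theta}\,\psi\Big(\frac z{\sqrt\theta}\Big),\qquad
\psi(\xi)=\begin{cases}2-\xi&\text{if }\xi\le1,\\ e^{(1-\xi^2)/2}&\text{if }\xi\ge1.\end{cases}
\end{equation}
The function $\psi$ is convex and $\psi''$ is Lipschitz. One checks that $-1/\theta\le V_z\le0$, that $V(\theta,a)\to0$ as $\theta\to0$ for each $a>0$, and that
\begin{equation}\label{eq:Vprop}
V_\theta=\tfrac12V_{zz}\ \text{ if }z\ge\sqrt\theta,\qquad
V_z=-\tfrac1\theta\ \text{ and }\ V_\theta\le0=V_{zz}\ \text{ if }z\le\sqrt\theta.
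\end{equation}

\begin{lemma}\label{lem:Lambda}
Each $\Lambda_y$ is finite, and $\Lambda\ge2p_\star\sqrt{\theta_\star}$.
\end{lemma}

\begin{proof}
Let $\kappa=p_\star\theta_\star$ and $a>0$. Since $\theta$ is concave on $[\rho,1]$, we have $\kappa/\theta(y_j)\le p(y_j)$. So $\kappa V(\theta(y_j),\cdot)$ is nonincreasing and $p(y_j)$-Lipschitz. By \eqref{eq:Vprop}, $V$ is a subsolution of the heat equation, so $\sH_{\Delta_j}V(\theta(y_{j+1}),\cdot)\ge V(\theta(y_j),\cdot)$. Backward induction now gives
\[
W_j(z)\ge\kappa V(\theta(y_j),z+a)-\kappa V(\theta(y_n),a),\qquad1\le j\le n.
\]
Since $\psi(\xi)\ge2-\xi$, we obtain $\Lambda(\mathbf y)\ge2p_\star\sqrt{\theta_\star}-p_\star a-\kappa V(\theta(y_n),a)$. Let $y_n\to\rho$ and then $a\to0$.
\end{proof}

\subsection{A necessary cost}

\begin{prop}\label{prop:lower}
For every $y\in(\rho,s_\star)$,
\[
J_N\ge J_\star+(\Lambda_y-o(1))N^{-1/2}+(1-o(1))p_\star\delta_N.
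\]
\end{prop}

\begin{proof}
Take a sequence of admissible strategies and write their costs as $J_\star+E_N/\sqrt N$. It suffices to argue along subsequences on which $\sqrt N\delta_N\to\bar d\in[0,\infty]$. Fix $\eta\in(0,1)$ and set $\delta'=(1-\eta)^2\delta_N$.

\emph{Step 1: the final margin.} We find levels $y^N\to\rho$ such that $\hat\tau=\tau(y^N)$ satisfies
\begin{equation}\label{eq:final}
\E\,(m(\hat\tau)-\delta')^-=o(N^{-1/2}).
\end{equation}
If $\bar d=0$, take $y^N=\rho$. Then $m(\hat\tau)\ge0$ on $G\setminus\cO$, and \eqref{eq:final} follows from $\eps_N=o(N^{-1/2})$.

If $\bar d>0$, then $L_N\ge cN^{1/4}$. Define $\alpha$ by $N\nu\alpha^3=(1-\eta)L_N$ and take $y^N=\rho+\nu\alpha$. Note that $\delta'\le\frac32(1-\eta)\nu\alpha^2$. Lemma~\ref{lem:lower}\emph{(1)}, applied conditionally on $\cF_{\hat\tau}$, gives
\[
\bP\big(m(\hat\tau)\le\delta',\ |s(\hat\tau)-y^N|\le1/N\big)\le\eps_Ne^{(1-\eta+o(1))L_N}\le e^{-\eta L_N/2}.
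\]
Together with Lemma~\ref{lem:basic}, this proves \eqref{eq:final}.

By Lemma~\ref{lem:cost}\emph{(1)} and \eqref{eq:final},
\begin{equation}\label{eq:regret}
E_N\ge p_\star\sqrt N\delta'+p_\star\sqrt N\,\E\int_0^{\hat\tau}v(s_\star-s)^+dt-o(1).
\end{equation}
As $\eta$ is arbitrary, this settles the case $\bar d=\infty$.

\emph{Step 2: the Gaussian term.} Let $\bar d<\infty$. We may assume that $E_N$ is bounded above. Take a grid ending at $y_n=y$. Put $\tau_j=\tau(y_j)$ for $1\le j\le n$, $\tau_{n+1}=\hat\tau$, and
\begin{gather*}
Z_j=\sqrt N(m(\tau_j)-\delta'),\qquad
\ell_j=\sqrt N\int_{\tau_j}^{\tau_{j+1}}v(s-\rho)\,dt,\\
X_j=\sqrt N\big(M^m(\tau_{j+1})-M^m(\tau_j)\big).
\end{gather*}
By \eqref{eq:m}, $Z_{j+1}=Z_j+\ell_j+X_j+O(N^{-1/2})$. By \eqref{eq:regret},
\[
\sum_{j=1}^n\E\ell_j\le\sqrt N\,\E\int_{\tau_1}^{\hat\tau}v\,dt\le C_1,
\]
where $C_1$ depends on the grid only through $y_1$. In particular, Lemma~\ref{lem:clt} applies on $[\tau_j,\tau_{j+1}]$. For $1\le j<n$ we have $W_j\le\sH_{\Delta_j}W_{j+1}$, and so
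\[
\E\, W_j(Z_j)\le\E\, W_{j+1}(Z_j+X_j)+o(1)\le\E\, W_{j+1}(Z_{j+1})+p(y_{j+1})\E\ell_j+o(1).
\]
Since $\E[X_n\,\vert\,\cF_{\tau_n}]=0$, we also have $Z_n^-\le\E[Z_{n+1}^-+\ell_n\,\vert\,\cF_{\tau_n}]+o(1)$. Hence \eqref{eq:final} gives $\E\, W_n(Z_n)\le p(y_n)\E\ell_n+o(1)$. With $\mu=\max_{1\le j<n}(p(y_{j+1})-p(y_j))$, summation yields
\[
\E\, W_1(Z_1)\le\sum_{j=1}^np(y_j)\E\ell_j+C_1\mu+o(1)\le\sqrt N\,\E\int_{\tau_1}^{\hat\tau}v\,dt+C_1\mu+o(1).
\]
We add the bound of Lemma~\ref{lem:cost}\emph{(1)} for the cost up to $\tau_1$, and use $W_1\ge\sH_{\Delta_0}W_1-p(y_1)\sqrt{\Delta_0}$. This gives
\begin{align*}
E_N&\ge p_\star\sqrt N\delta'+\E[p_\star Z_1+W_1(Z_1)]-C_1\mu-o(1)\\
&\ge(1-\eta)^2p_\star\bar d+\Lambda_y-p(y_1)\sqrt{\Delta_0}-C_1\mu-o(1).
\end{align*}
Let $N\to\infty$, then $\mu\to0$ with $y_1$ fixed, and finally $y_1\to s_\star$ and $\eta\to0$.
\end{proof}

\subsection{Characterization of the optimal cost}
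With $\hat\delta_N$ as in \eqref{eq:hatdelta}, set
\[
u_N=N^{-1/5},\qquad d_N=\hat\delta_N+\frac1{\sqrt N\log N},\qquad z=\sqrt N(m-d_N).
\]
Consider the following feedback, evaluated at $x(t^-)$:
\begin{equation}\label{eq:feedback}
v=\begin{cases}
v_M&\text{if }i>0,\ s>\rho+u_N\text{ and }m<d_N+\sqrt{\theta(s)/N},\\
v_M&\text{if }i>0\text{ and }m<\hat\delta_N,\\
0&\text{otherwise}.
\end{cases}
\end{equation}
The first line keeps one standard deviation on top of the reserve $d_N$. The second is an emergency rule, which guarantees admissibility but is almost never used once the reserve has been built.

\begin{lemma}\label{lem:feedback}
Let $y\in(\rho,s_\star]$ and $b\ge0$. Let $\tau'\le\tau(\rho)$ be a stopping time such that, uniformly on $G$, $s(\tau')=y+o(1)$ and $z(\tau')\ge b$. If \eqref{eq:feedback} is used after $\tau'$, then
\[
\sqrt N\,\E\int_{\tau'}^\infty v\,dt\le2V(\theta(y),b)+o(1).
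\]
\end{lemma}

\begin{proof}
\emph{Step 1: on $G$ the emergency rule is not used.} Suppose that $z(t)<0$ for some $t>\tau'$, and let $t'=\sup\{r\in[\tau',t]\ \vert\ z(r)\ge0\}$. Then $m(t')\ge d_N-C/N$. On $(t',t]$ we have $m<d_N$, and so $i\ge i_M-d_N-g(s(\tau'))\ge i_\star/2$. In particular $t<\zeta\le N^2$.

On this interval the drift in \eqref{eq:m} is nonnegative, and it is at least $cu_N$ whenever $|s-\rho|>u_N$. The times in $(t',t]$ with $|s-\rho|\le u_N$ form an interval. Its length is $O(u_N)$ by \eqref{eq:G1}, because the drift of $s$ there is at most $-c$. If $t-t'\ge N^{-0.04}$, we would get
\[
m(t)-d_N\ge cN^{-0.24}-CN^{-0.49}>0,
\]
a contradiction. So \eqref{eq:G2} applies and gives $m(t)\ge d_N-N^{-0.51}-C/N>\hat\delta_N$.

Let $\tau''$ be the minimum of $\tau(\rho)$ and the first time after $\tau'$ at which $s\le\rho+u_N$ or $z<-1$. We have shown that, on $G$, $s(\tau'')\le\rho+u_N$ and $v=0$ after $\tau''$.

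\emph{Step 2: a Lyapunov function.} Let $F(s,i)=V(\theta(s),z(s,i))$. For $z\ge-2$ and bounded $\theta$, the (weak) derivatives $V_z$, $V_{zz}$, $V_{zzz}$, $V_\theta$, $V_{\theta z}$ are $O(\theta^{-2})$, and $V_{\theta\theta}=O(\theta^{-3})$. On $[\tau',\tau'')$ we have $\theta\ge cN^{-1/5}$, and a jump changes $\theta$ by $O(1/N)$ and $z$ by $O(N^{-1/2})$. Expanding to second order in $z$ and to first order in $\theta$, we find that the generator applied to $F$ equals
\[
\sqrt N\,v(s-\rho)V_z+\beta si\,\theta'(s)\big(\tfrac12V_{zz}-V_\theta\big)+O(vN^{2/5})+O(N^{-1/10}).
\]
If $z\ge\sqrt\theta$, then $v=0$, and this is $O(N^{-1/10})$ by \eqref{eq:Vprop}. If $z<\sqrt\theta$, then $v=v_M$ and the second term is $O(N^{2/5})$. In that case $(s-\rho)V_z=-(s-\rho)/\theta(s)\le-\frac12$, because $\theta'\le2$. In both cases the generator is at most $-(\frac12-o(1))\sqrt Nv+o(1)$.

The hypotheses provide an event in $\cF_{\tau'}$ that contains $G$ and on which $F(x(\tau'))\le V(\theta(y),b)+o(1)$. We conclude by applying Dynkin's formula between $\tau'$ and $\tau''$ on this event, using $F\ge0$ and $\E\tau(\rho)\le C$.
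\end{proof}

\begin{theorem}[the optimal cost]\label{thm:main}
Under Assumptions~\ref{as:init} and~\ref{as:eps}, the following hold, with $\Lambda$ defined in \eqref{eq:Lambda}.
\begin{enumerate}[leftmargin=*]
\item[(A)] The optimal cost satisfies
\[
J_N=J_\star+(1+o(1))\Big[\frac\Lambda{\sqrt N}+\frac32\,p_\star\nu^{1/3}\Big(\frac{L_N}N\Big)^{2/3}\Big].
\]
\item[(B)] $2p_\star\sqrt{\theta_\star}\le\Lambda\le\overline\Lambda:=p_\star\sqrt{\theta_\star}+2/\sqrt{\theta_\star}$.
\item[(C)] For large $N$ the feedback \eqref{eq:feedback}, used from time $0$, is admissible. Its cost is at most the expression in \emph{(A)} with $\overline\Lambda$ in place of $\Lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with \emph{(C)}. Admissibility follows from Proposition~\ref{prop:safe}. Fix $b\in(0,\sqrt{\theta_\star})$ and let $d=d_N+b/\sqrt N$. On $G$, as long as $v$ has been equal to $v_M$ and $m<d$, Lemma~\ref{lem:basic}\emph{(3)} gives $s\ge s_\star-o(1)$, so that $z<b<\sqrt{\theta(s)}$. Thus, on $G$, the feedback equals $v_M$ up to $\sigma_d$. By Lemmas~\ref{lem:cost}\emph{(2)} and~\ref{lem:feedback}, its cost is at most
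\[
J_\star+(1+o(1))p_\star\delta_N+\big(p_\star b+2V(\theta_\star,b)+o(1)\big)N^{-1/2}.
\]
Letting $b\to\sqrt{\theta_\star}$ proves \emph{(C)}.

Comparing \emph{(C)} with Proposition~\ref{prop:lower} for $\eps_N=1/N$ shows that $\Lambda_y\le\overline\Lambda$ for all $y$. With Lemma~\ref{lem:Lambda}, this proves \emph{(B)}.

The lower bound in \emph{(A)} follows from Proposition~\ref{prop:lower}. For the upper bound, fix $a>0$ and a grid $\mathbf y$, with thresholds $b_0,\dots,b_n$. Put $Z=z-a$, $\tau_0=0$, $\tau_j=\tau(y_j)$ for $1\le j\le n$, $\tau_{n+1}=\tau(\rho)$, and
\[
\tau_j'=\inf\{t\ge\tau_j\ \vert\ Z(t)\ge b_j\}\wedge\tau_{j+1},\qquad0\le j\le n.
\]
Up to $\tau_n'$, let $v=v_M$ on the intervals $(\tau_j,\tau_j']$ and whenever the state is outside $D_N$, and let $v=0$ otherwise. After $\tau'_n$, use \eqref{eq:feedback}. This strategy is admissible by Proposition~\ref{prop:safe}.

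Let us describe it on $G$. By Lemma~\ref{lem:cost}\emph{(2)}, $\tau_0'=\sigma_d$ with $d=d_N+(a+b_0)/\sqrt N$, and $Z(\tau_0')=b_0+o(1)$. The drift of $m$ is nonnegative, so $Z\ge-CN^{0.01}$ after $\tau_0'$. For $j\ge1$ the drift of $m$ is at least $c$ while $v=v_M$ and $s$ is near $y_j$. Hence $\tau_j'-\tau_j=O(N^{-0.49})$, and $s=y_j+O(N^{-0.49})$ on $[\tau_j,\tau_j']$. On $[\tau_0',\tau_n']$ we have
\[
r_{\alpha_N}=m+g(s)-kg(se^{\alpha_N})\ge(1-k)g(y_n)-o(1),
\]
so the state stays in $D_N$. By \eqref{eq:m} and \eqref{eq:G2}, uniformly on $G$ and for $1\le j\le n$,
\begin{gather*}
Z(\tau_j)=Z(\tau'_{j-1})+\sqrt N\big(M^m(\tau_j)-M^m(\tau'_{j-1})\big)+o(1),\\
Z(\tau_j')=Z(\tau_j)\vee b_j+o(1),\qquad
\sqrt N\int_{\tau'_{j-1}}^{\tau_j'}v\,dt=p(y_j)(b_j-Z(\tau_j))^++o(1).
\end{gather*}

We apply Lemma~\ref{lem:clt} on each interval $[\tau'_j,\tau_{j+1}]$ with $j<n$, and recall that the minimum in \eqref{eq:dp} is attained at $z\vee b_j$. This gives $\E\, W_1(Z(\tau_1))=\sH_{\Delta_0}W_1(b_0)+o(1)$ and, with $W_{n+1}=0$,
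\[
\E\, W_j(Z(\tau_j))=\sqrt N\,\E\int_{\tau'_{j-1}}^{\tau_j'}v\,dt+\E\, W_{j+1}(Z(\tau_{j+1}))+o(1),\qquad1\le j\le n.
\]
Summing, the expected effort between $\tau_0'$ and $\tau_n'$ is $(\sH_{\Delta_0}W_1(b_0)+o(1))N^{-1/2}$. Lemma~\ref{lem:cost}\emph{(2)} gives the effort before $\tau'_0$. Since $z(\tau_n')\ge a$ on $G$, Lemma~\ref{lem:feedback} bounds the effort after $\tau_n'$. Altogether,
\[
J_N\le J_\star+(1+o(1))p_\star\delta_N+\big(\Lambda(\mathbf y)+p_\star a+2V(\theta(y_n),a)+o(1)\big)N^{-1/2}.
\]
Choose $a$ small, then $y_n$ close to $\rho$, and then a grid with $\Lambda(\mathbf y)$ close to $\Lambda_{y_n}\le\Lambda$. This completes the proof.
\end{proof}

\subsection{Discussion and a numerical example}

\begin{remark}[the two regimes]
If $L_N=o(N^{1/4})$, then $\sqrt N(J_N-J_\star)\to\Lambda$, whatever the required reliability. If $L_N/N^{1/4}\to\infty$, the second term in \emph{(A)} dominates, and the excess cost of \eqref{eq:feedback} is asymptotically optimal.

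The exponent $2/3$ has a simple heuristic explanation. Near the peak, vaccinating for a time $t$ lowers the prevalence by about $\gamma i_Mv_Mt^2/2$, while the noise has variance about $2\gamma i_Mt/N$. A margin $\delta$ should thus give the exponent
\[
\min_{t>0}\frac{N(\delta+\gamma i_Mv_Mt^2/2)^2}{4\gamma i_Mt},
\]
which equals $L_N$ exactly when $\delta=\delta_N$.
\end{remark}

\begin{remark}[the size of $\Lambda$]
The ratio of the two bounds in \emph{(B)} is $\frac12+(s_\star-\rho)/\theta_\star$. Since $g(s_\star)<i_M$, this ratio is $1+O(\sqrt{i_M/\rho})$ as $i_M/\rho\to0$. For small capacities the feedback \eqref{eq:feedback} is therefore nearly optimal in both regimes.

The simulations in \cite{DFG} use $\beta=0.18$, $\gamma=0.07$, $s_0=0.7$, $i_0=0.001$, $i_M=0.005$ and $v_M=0.01$. For these values Assumption~\ref{as:init} holds, $s_\star-\rho\approx0.0269$ and $\theta_\star\approx0.0512$. Hence $16.8\le\Lambda\le17.3$. These statements are asymptotic, and the cut-offs in \eqref{eq:feedback} have not been tuned to any particular $N$.
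\end{remark}

\section{The single-switch problem}\label{sec:one}

Let $J_N^1$ be the infimum of the cost over admissible strategies of the form $v=v_M1_{[0,\sigma]}$, where $\sigma$ is any stopping time. These strategies have the structure found in \cite{DFG}, and may use all observations to decide when to stop.

\begin{theorem}\label{thm:one}
Under Assumptions~\ref{as:init} and~\ref{as:eps},
\[
J_N^1=J_\star+(1+o(1))\,p_\star\sqrt{\frac{2\theta_\star L_N}N}.
\]
Consequently, $(J_N^1-J_\star)/(J_N-J_\star)\to\infty$.
\end{theorem}

\begin{proof}
Fix $\eta\in(0,1)$.

\emph{Upper bound.} Let $d=(1+\eta)\sqrt{2\theta_\star L_N/N}$. Let $\sigma$ be the minimum of $\zeta$ and the first time at which both $m\ge d$ and $\theta(s)\le(1+\eta)\theta_\star$. For $t_1$ slightly larger than $t_\star$, these two inequalities hold in a fixed neighborhood of $\bar x(t_1)$, and $\bar\imath<i_M$ on $[0,t_1]$. By Lemma~\ref{lem:basic}\emph{(3)}, an overflow before $\sigma$ has probability at most $Ce^{-cN}$. By Lemma~\ref{lem:upper}\emph{(2)} with $\alpha=\sqrt{2L_N/(\theta_\star N)}$, an overflow after $\sigma$ has probability at most $3e^{-(1+\eta-o(1))L_N}$. So the strategy is admissible. On $G$ we have $\sigma=\sigma_d$, and by Lemma~\ref{lem:cost}\emph{(2)} the cost is $J_\star+(1+o(1))p_\star d$.

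\emph{Lower bound.} Take admissible single-switch strategies with cost at most $J_\star+o(1)$, and let $\tau=\tau(\rho)$. Since $m(\tau)\ge0$ on $G\setminus\cO$, we have $\E\, m(\tau)^-=o(N^{-1/2})$. Lemma~\ref{lem:cost}\emph{(1)} then gives $\E\int_0^\tau v(s_\star-s)^+dt\to0$.

Fix $y\in(\rho,s_\star)$. On $G$, the passage of $s$ from $(y+s_\star)/2$ to $y$ takes a time at least $c$. Hence $\bP(\sigma>\tau(y))\to0$. Define $\alpha$ by $\frac12N\theta(y)\alpha^2=(1-\eta)L_N$. Lemma~\ref{lem:lower}\emph{(2)}, applied conditionally on $\cF_{\tau(y)}$, gives
\[
\bP\big(\sigma\le\tau(y),\ m(\tau(y))\le(1-\eta)\theta(y)\alpha\big)\le e^{-\eta L_N/2}+\bP(G^c)\to0.
\]
By \eqref{eq:m}, $m(\tau)\ge m(\tau(y))-2\sup|M^m|-C/N$, and the last two terms are $o(\alpha)$ in probability. Together with the bound on $\E\, m(\tau)^-$, this yields
\[
\E\, m(\tau)\ge(1-\eta-o(1))\theta(y)\alpha=\big((1-\eta)^{3/2}-o(1)\big)\sqrt{2\theta(y)L_N/N}.
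\]
Apply Lemma~\ref{lem:cost}\emph{(1)}, and let $\eta\to0$ and $y\to s_\star$.

The last assertion follows from Theorem~\ref{thm:main}, because $L_N\to\infty$ and $L_N/N\to0$.
\end{proof}

\section{Conclusions}

We have computed the leading correction that a finite population adds to the least vaccination effort under an ICU constraint. Under Assumptions~\ref{as:init} and~\ref{as:eps}, and with the state fully observed, the findings are these.
\begin{itemize}[leftmargin=*]
\item Randomness has a fixed price $\Lambda N^{-1/2}$, which covers every reliability level with $L_N=o(N^{1/4})$. Beyond that scale the price grows like $(L_N/N)^{2/3}$, with an explicit constant.
\item The single initial campaign, which is optimal in the deterministic model, overpays by a diverging factor.
\item It suffices, up to the explicit factor $\overline\Lambda/(2p_\star\sqrt{\theta_\star})$ in the excess cost, to use the feedback \eqref{eq:feedback}. It resumes vaccination when the forecast peak comes within one standard deviation, plus a fixed reserve, of the capacity.
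\end{itemize}
We have not found a closed form for $\Lambda$. Costs that also charge for infections (the case $\lambda_i>0$ of \cite{DFG}) and partial observation of the state are not treated here.

\end{document}
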